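# A Short Proof of the Best-of-Nash Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time alignment improves a language model by choosing among its sampled responses. For general preferences, Hosseini, Mandal and Zhang (2026) proposed Best-of-Nash, which plays an equilibrium of an estimated preference game on $N$ samples. Their main theorem bounds its duality gap by $3\varepsilon\mathcal C_{\mathrm{uni}}$, where $\varepsilon$ is the oracle error and $\mathcal C_{\mathrm{uni}}$ is the universal coverage. Their proof uses approximate rejection sampling and a change of measure. We prove the theorem in a few lines, using a single pair of terms from the definition of $\varepsilon^2$ and a union bound. The hypotheses are unchanged, and the constant improves from $3$ to $3/2$. We also give short proofs, with better constants, of their guarantee for Nash Mirror Descent and of their lower bound.

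## 1 Introduction

The preferences of a population can be cyclic, and then no scalar reward represents them. A natural target in this case is a Nash policy of the pairwise preference game (Munos et al., 2024). Hosseini et al. (2026) showed that this target can be approximated without training. Their Best-of-Nash algorithm samples responses from a base policy, compares them with an imperfect oracle, and solves the resulting matrix game.

An analysis of this algorithm faces two obstacles. The opponent may play a response that was never sampled, and the oracle is accurate only on average. Hosseini et al. handle the first by simulating the opponent's best response with a rejection sampler coupled to the algorithm's samples. This requires tuning a truncation level and bounding a total-variation distance through a binomial generating function (their Lemma 2). They handle the second by a change of measure and the Cauchy–Schwarz inequality (their Lemma 1). This raises a question:

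> *Can the guarantee be obtained directly from the definitions of coverage and oracle error?*

It can. Universal coverage gives every response base probability at least $1/\mathcal C_{\mathrm{uni}}$, and this one fact removes both obstacles. The sample contains *every* response, except with a probability that the bound can absorb, and the oracle is accurate on *every* pair.

### 1.1 Our Contributions

Our theorems are numbered as in Hosseini et al. (2026), and each implies its counterpart there.

1. **Best-of-Nash (BoN).** Our main contribution is a direct proof of Theorem 1, with no auxiliary algorithm, policy or lemma. It gives duality gap at most $\frac32\varepsilon\mathcal C_{\mathrm{uni}}$ at the original sample size.
2. **Nash Mirror Descent (NMD).** The same argument applies to approximate equilibria. With a short potential calculation, it gives $4\varepsilon\mathcal C_{\mathrm{uni}}$ in place of $5\varepsilon\mathcal C_{\mathrm{uni}}$ for the original parameters.
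3. **Lower Bound.** An instance with two tied responses doubles the original lower bound and covers a wider range of errors.

The only results we use without proof are von Neumann's minimax theorem and, for NMD, Pinsker's inequality.

### 1.2 Related Work

**Inference-Time Alignment.** The model, the algorithms and the three theorems, up to constants, are due to Hosseini et al. (2026). Theirs is the only earlier proof we know. It adapts the rejection-sampling analysis of Block and Polyanskiy (2023) and Huang et al. (2025). The inequalities (2) below, and a sum over all responses, already appear in the proof of their Lemma 2, where they control the rejection sampler. Our observation is that (2) makes both the sampler and the change of measure unnecessary.

**Estimated Games.** It is standard that an equilibrium remains an approximate equilibrium when all payoffs change slightly; see, for example, Areyan Viqueira et al. (2019, Theorem 2.6). We combine this idea with the classical coupon-collector bound, and derive both where they are used.

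**Learning in Zero-sum Games.** NMD is an instance of optimistic mirror descent, whose $O(\log N/T)$ rate is due to Rakhlin and Sridharan (2013). We reprove this rate for completeness, using known techniques. The potential is the log-sum-exp function familiar from multiplicative weights, which Lazarsfeld et al. (2026) study for the optimistic method. We add a cross term of the kind used by Malitsky and Tam (2020) and Kotsalis et al. (2022).

## 2 Preliminary

We fix a prompt and drop it from the notation. Let $\mathcal Y$ be the response space and $\pi_{\mathrm{ref}}\in\Delta(\mathcal Y)$ the base policy. The true preference $\mathbb P^*$ and the oracle $\widehat{\mathbb P}$ map $\mathcal Y\times\mathcal Y$ to $[0,1]$. Both are *skew-symmetric*, meaning $\mathbb P(y\succ y')+\mathbb P(y'\succ y)=1$, and both extend bilinearly to policies. The oracle error $\varepsilon\in[0,1]$ is defined by

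$$
\varepsilon^2:=\sum_{y,y'}\pi_{\mathrm{ref}}(y)\,\pi_{\mathrm{ref}}(y')\,D(y,y')^2,
\qquad
D(y,y'):=\mathbb P^*(y\succ y')-\widehat{\mathbb P}(y\succ y').
$$

**Duality Gap.** For a policy $\pi$, let

$$
\mathrm{DualGap}(\pi):=\max_{\pi_1}\mathbb P^*(\pi_1\succ\pi)-\min_{\pi_2}\mathbb P^*(\pi\succ\pi_2)
=2\max_{y}\mathbb P^*(y\succ\pi)-1. \tag{1}
$$

The equality follows from skew-symmetry and linearity. It shows that the gap is convex in $\pi$ and at most $1$.

**Universal Coverage.** Let

$$
\mathcal C=\mathcal C_{\mathrm{uni}}:=\max_\pi\ \mathbb E_{y\sim\pi}\left[\frac{\pi(y)}{\pi_{\mathrm{ref}}(y)}\right].
$$

We take $\mathcal C<\infty$ and $\varepsilon>0$, since otherwise no finite $N$ meets the original hypothesis $N\ge4\mathcal C\log(2/\varepsilon)$. Choosing $\pi$ to be a point mass, and then summing over $y$, gives

$$
\pi_{\mathrm{ref}}(y)\ge 1/\mathcal C\quad\text{for all }y,\qquad\qquad |\mathcal Y|\le\mathcal C. \tag{2}
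$$

## 3 The Best-of-Nash Algorithm

> **Algorithm 1: Best-of-Nash** (Hosseini et al., 2026)
>
> 1. Sample $y_1,\dots,y_N$ independently from $\pi_{\mathrm{ref}}$, and let $S=\{y_1,\dots,y_N\}$.
> 2. Return any $\hat\pi_S\in\arg\max_{\pi\in\Delta(S)}\min_{y\in S}\widehat{\mathbb P}(\pi\succ y)$.

By the minimax theorem, a finite skew-symmetric preference game has value $1/2$. The output therefore satisfies

$$
\widehat{\mathbb P}(y\succ\hat\pi_S)\le\tfrac12\qquad\text{for all }y\in S. \tag{3}
$$

The original theorem concerns $\hat\pi:=\mathbb E[\hat\pi_S]$, the distribution of the final response. Its proof also bounds the expected gap of $\hat\pi_S$. We bound both.

**Theorem 1.** *For every $N\ge1$, Algorithm 1 satisfies*

$$
\mathrm{DualGap}(\hat\pi)\le\mathbb E\big[\mathrm{DualGap}(\hat\pi_S)\big]\le\sqrt2\,\varepsilon\mathcal C+\mathcal Ce^{-N/\mathcal C}.
$$

*If $N\ge4\mathcal C\log(2/\varepsilon)$, the right-hand side is at most $\frac32\varepsilon\mathcal C$.*

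*Proof.* Skew-symmetry gives $D(y,y)=0$ and $D(y',y)=-D(y,y')$. Keeping only the terms $(y,y')$ and $(y',y)$ in the definition of $\varepsilon^2$, we get $\varepsilon^2\ge2D(y,y')^2/\mathcal C^2$ from (2). Hence $|D|\le\varepsilon\mathcal C/\sqrt2$ on every pair.

If $S=\mathcal Y$, then (1) and (3) give

$$
\mathrm{DualGap}(\hat\pi_S)\le 2\max_y\widehat{\mathbb P}(y\succ\hat\pi_S)-1+\sqrt2\,\varepsilon\mathcal C\le\sqrt2\,\varepsilon\mathcal C.
$$

Otherwise the gap is at most $1$, and by (2) and a union bound this case has probability

$$
\Pr[S\ne\mathcal Y]\le\sum_y\big(1-\pi_{\mathrm{ref}}(y)\big)^N\le\mathcal Ce^{-N/\mathcal C}.
$$

This proves the second inequality, and the first is convexity of the gap. Finally, $N\ge4\mathcal C\log(2/\varepsilon)$ gives $e^{-N/\mathcal C}\le(\varepsilon/2)^4\le\varepsilon/16$, and $\sqrt2+\frac1{16}<\frac32$. ∎

**Remark 1 (Approximate equilibria).** The proof uses no property of the output except (3). If (3) holds with $\frac12+\gamma$ in place of $\frac12$, where $\gamma\ge0$, the same lines prove Theorem 1 with $2\gamma$ added to the bounds. This covers inexact linear programming, as well as the algorithm of the next section.

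## 4 The Nash Mirror Descent Algorithm

NMD solves the sampled game by multiplicative updates. Its iterates are distributions on the sample indices $[N]$, and each induces a policy on $S$.

> **Algorithm 2: Nash Mirror Descent** (Hosseini et al., 2026; in closed form)
>
> 1. Sample $y_1,\dots,y_N$ independently from $\pi_{\mathrm{ref}}$. Let $\pi_1=\pi_1'$ be uniform on $[N]$.
> 2. For $t=1,\dots,T-1$, put $\hat r_t(i)=\widehat{\mathbb P}(y_i\succ\pi_t)$ and
> $$\pi'_{t+1}(i)\propto\pi'_t(i)\,e^{\hat r_t(i)/\beta},\qquad \pi_{t+1}(i)\propto\pi'_{t+1}(i)\,e^{\hat r_t(i)/\beta}.$$
> 3. Return $\hat\pi_S=\frac1T\sum_{t=1}^T\pi_t$.

**Theorem 2.** *Let $N\ge4\mathcal C\log(2/\varepsilon)$, $\beta=2$ and $T=\lceil(2\log N+\frac12)/(\varepsilon\mathcal C)\rceil$. Then Algorithm 2 satisfies*

$$
\mathrm{DualGap}(\hat\pi)\le\mathbb E\big[\mathrm{DualGap}(\hat\pi_S)\big]\le4\varepsilon\mathcal C.
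$$

*Proof.* Lemma 1, proved in Appendix A, shows that Remark 1 applies with $\gamma=(2\log N+1)/T$. Since $N\ge4\log2$, we have $N\ge3$, and so $2\log N+1\le\frac54(2\log N+\frac12)$. Thus $\gamma\le\frac54\varepsilon\mathcal C$, and the expected gap is at most $\frac32\varepsilon\mathcal C+2\gamma\le4\varepsilon\mathcal C$. ∎

## 5 Lower Bound

The proof of Theorem 1 suggests a hard instance: put all of the oracle error on one pair. The two-world construction of Hosseini et al. (2026) also does this. Making the pair a tie under the oracle shortens the argument and gains a factor of two.

**Theorem 3.** *Let $\pi_{\mathrm{ref}}$ be uniform on $K\ge2$ responses, so that $\mathcal C=K$, and let $0<\varepsilon_0\le1/(\sqrt2K)$. For every algorithm there are $\mathbb P^*$ and $\widehat{\mathbb P}$ with $\varepsilon=\varepsilon_0$ for which its response distribution $\hat\pi$ satisfies*

$$
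\mathrm{DualGap}(\hat\pi)\ge\varepsilon_0\,\mathcal C/\sqrt2.
$$

*Proof.* Fix two responses $a$ and $b$. Under $\widehat{\mathbb P}$, let both beat every response outside $\{a,b\}$ with probability $1$, and let all remaining pairs tie. The distribution $\hat\pi$ does not depend on the choice of $\mathbb P^*$ below. Exchanging the names $a$ and $b$ if necessary, assume $\hat\pi(a)\le\frac12$.

Put $\delta=\varepsilon_0K/\sqrt2\le\frac12$. Let $\mathbb P^*$ equal $\widehat{\mathbb P}$, except that $\mathbb P^*(a\succ b)=\frac12+\delta$ and $\mathbb P^*(b\succ a)=\frac12-\delta$. Then $\varepsilon^2=2\delta^2/K^2=\varepsilon_0^2$. Since $\mathbb P^*(a\succ y)\ge\frac12+\delta$ for every $y\ne a$, equation (1) gives

$$
\mathrm{DualGap}(\hat\pi)\ge2\delta\big(1-\hat\pi(a)\big)\ge\delta. \qquad ∎
$$

**Remark 2.** The original statement gives $\varepsilon_0\mathcal C/(2\sqrt2)$ for $\varepsilon_0\le\sqrt2/(3K)$. The condition $K\ge2$ is implicit there, because $K=1$ forces $\varepsilon=0$.

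## 6 Conclusion and Limitations

The Best-of-Nash guarantee follows from an entrywise bound on the oracle error and a union bound over unsampled responses. The constant obtained this way is within a factor $3/\sqrt2$ of the lower bound.

The proof also shows how strong the hypothesis is. The guarantee is informative only when $\varepsilon\mathcal C<1$. In that regime, a sample of the prescribed size contains the whole response space with probability at least $1-\varepsilon^3/16$. Explaining the performance of Best-of-Nash when $N$ is much smaller than $|\mathcal Y|$ therefore calls for a weaker notion of coverage or a restricted class of opponents.

## A Omitted Proof from Section 4

This appendix is needed only for Theorem 2. We use Pinsker's inequality: $2\,\mathrm{KL}(p\,\|\,q)\ge\|p-q\|_1^2$ for probability vectors $p$ and $q$.

**Lemma 1.** *For $\beta=2$, every $T\ge1$ and every sample, the output of Algorithm 2 satisfies*

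$$
\widehat{\mathbb P}(y_i\succ\hat\pi_S)\le\frac12+\frac{2\log N+1}{T}\qquad\text{for all }i\in[N].
$$

*Proof.* Let $B_{ij}=\widehat{\mathbb P}(y_i\succ y_j)-\frac12$. Then $v^\top Bv=0$ and $|v^\top Bw|\le\frac12\|v\|_1\|w\|_1$ for all $v,w\in\mathbb R^N$. With $\pi_0:=0$, define

$$
d_t=\pi_t-\pi_{t-1},\qquad u_t=B(\pi_1+\dots+\pi_t-d_t),\qquad \Phi_t=2\log\sum_i e^{u_t(i)/2}.
$$

Unrolling the updates gives $2\log\pi_t(i)=u_t(i)-\Phi_t$. Since $u_{t+1}-u_t=B(\pi_{t+1}-d_{t+1}+d_t)$, for $1\le t<T$ we have

$$
\begin{aligned}
\Phi_{t+1}-\Phi_t
&=\pi_{t+1}^\top(u_{t+1}-u_t)-2\,\mathrm{KL}(\pi_{t+1}\,\|\,\pi_t)\\
&\le-\pi_{t+1}^\top Bd_{t+1}+\pi_t^\top Bd_t+d_{t+1}^\top Bd_t-\|d_{t+1}\|_1^2 .
\end{aligned}
$$

Hence the potential $E_t:=\Phi_t+\pi_t^\top Bd_t+\frac12\|d_t\|_1^2$ satisfies

$$
E_{t+1}-E_t\le d_{t+1}^\top Bd_t-\tfrac12\|d_{t+1}\|_1^2-\tfrac12\|d_t\|_1^2\le0.
$$

As $u_1=0$ and $d_1=\pi_1$, it follows that $E_T\le E_1=2\log N+\frac12$. Using $u_T(i)\le\Phi_T$, we conclude

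$$
\begin{aligned}
T\,(B\hat\pi_S)_i=u_T(i)+(Bd_T)_i
&\le E_T+(Bd_T)_i-\pi_T^\top Bd_T-\tfrac12\|d_T\|_1^2\\
&\le E_1+\|d_T\|_1-\tfrac12\|d_T\|_1^2\\
&\le 2\log N+1. \qquad ∎
\end{aligned}
$$
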